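\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}

\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\SW}{\texttt{SW}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Competition in the Secretary Problem\\ with Deferred Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ezra, Feldman and Kupfer introduced a secretary game in which $k$ agents compete for $n$ awards and may select any past award that is still free. For random tie-breaking they gave an equilibrium that obtains a $1-1/k$ fraction of the optimal welfare. For ranked tie-breaking they left the game with more than three agents open.

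We show how welfare depends on the tie-breaking rule. Our welfare guarantees hold for all \emph{non-wasteful} equilibria, in which each of $\ell$ remaining agents selects only among the $\ell$ best available awards. For random tie-breaking the guarantee is $1-c/k$, where $c\approx0.5873$. No pure equilibrium of any tie-breaking rule admits a smaller constant. If $n$ is large enough given $k$, every rule that breaks ties by a possibly random priority order guarantees $1-1/e$, and ranked tie-breaking makes this tight as $k$ grows. For ranked tie-breaking we also determine the equilibrium thresholds and winning probabilities for every $k$, in the limit $n\to\infty$. In this limit, an agent of fixed rank gains $\Theta(k^{-3/(2e)}e^{-k/e})$ from the option to defer selections.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ awards are shown in random order to a decision maker who wants the best one and must take or discard each award on the spot. As $n$ grows, her optimal success probability tends to $1/e$ \cite{Fer}. A common reason for the haste is that rivals would take an award that she leaves on the table.

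\paragraph{Competing Agents.}
Ezra, Feldman and Kupfer \cite{EFK} made these rivals part of the model. In their game an award stays available until one of $k$ agents takes it, and each agent wants to finish with a better award than the others. They study two ways to settle simultaneous selections: a uniform lottery (\emph{random tie-breaking}) and a fixed order of the agents (\emph{ranked tie-breaking}).

Under random tie-breaking, they give a subgame perfect equilibrium (SPE) with expected welfare at least $(1-1/k)\OPT$, where $\OPT$ is the sum of the top $k$ awards. They match the loss up to a constant factor. Under ranked tie-breaking, they analyze three agents, and show that as $k$ grows each winning probability converges to its value in the game with immediate selections. They give no welfare bound for the ranked rule and no rate of convergence, and they ask for a solution with any number of agents. We supply these three, and we find the best possible constant in their welfare theorem.

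\subsection{Our Results and Techniques}

Below, an \emph{equilibrium} is a possibly mixed profile in which every agent maximizes her winning probability after every history. This includes all SPEs of \cite{EFK}. An agent who will finish last anyway does not care what she takes, so our welfare guarantees assume that the equilibrium is \emph{non-wasteful}: when $\ell$ agents are active, only the $\ell$ best available awards are ever selected. Non-wasteful SPEs exist under both rules. Throughout,
\[
c=\frac1e+\int_1^\infty\frac{e^{-s}}{s}\,ds\approx0.5873 .
\]

\subsubsection{Random Tie-Breaking}

\begin{theorem*}(Theorems \ref{thm:random} and \ref{thm:best})
Under random tie-breaking, for all $n\ge k\ge2$, every non-wasteful equilibrium has expected welfare at least $(1-c/k)\OPT$, and $c$ cannot be replaced by a smaller constant. Moreover, one such equilibrium has, on every instance and every arrival order, at least the welfare of every pure equilibrium of every tie-breaking rule.
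\end{theorem*}

The guarantee refines the counting argument of \cite{EFK} and detaches it from any particular profile. The second part rests on the fact that under any rule some agent has no more than an equal share of the winning probability. In a pure equilibrium, this agent forces a selection no later than the lottery does.

\subsubsection{Ranked Tie-Breaking}

\begin{theorem*}(Theorem \ref{thm:ranked} and Lemma \ref{lem:T})
Fix $k$ and let $n\to\infty$. Under ranked tie-breaking, the winning probabilities of all equilibria converge to one vector $(p_{1,k},\dots,p_{k,k})$, given by an explicit recursion. The first award is allocated at step $(T_k+o(1))n$, where $T_k\sim C\,k^{-3/(2e)}e^{-k/e}$ as $k\to\infty$, for a constant $C>0$.
\end{theorem*}

For three agents the limit is about $(0.409,0.295,0.295)$. This corrects the values $(0.38,0.31,0.31)$ stated in the arXiv version of \cite{EFK}; see Example~\ref{ex:three}.

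Selections thus begin exponentially early, and about $k/e$ agents leave with poor awards. This is the worst case among \emph{priority rules}, which settle ties by an order of the agents that may be redrawn at every step. Both rules of \cite{EFK} are of this kind, and so are weighted lotteries.

\begin{theorem*}(Theorem \ref{thm:welfare})
Let $n$ be large enough given $k$. Under every priority rule, every non-wasteful equilibrium has expected welfare at least $(1-1/e)\OPT$. Under ranked tie-breaking, the worst-case welfare ratio of every such equilibrium is
\[
1-\frac1e+\Bigl(1-\frac3{2e}\Bigr)\frac{\ln k}{k}+O\Bigl(\frac1k\Bigr).
\]
\end{theorem*}

The two statements match because any agent, under any rule, can secure what the lowest-ranked agent obtains. We express this value as a boundary-crossing probability of a Poisson process, show that the boundary is concave, and compare it with straight lines.

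Finally, we sharpen the convergence theorem of \cite{EFK}. Let $q_i$ be the limiting success probability of the $i^{th}$ ranked agent under immediate selections.

\begin{theorem*}(Theorem \ref{thm:rate})
For every fixed $i$, the probability $p_{i,k}$ is strictly decreasing in $k$, and $p_{i,k}-q_i=\Theta(k^{-3/(2e)}e^{-k/e})$.
\end{theorem*}

\subsection{Related Work}

\paragraph{Competing Agents.}
The closest work is \cite{EFK}, whose model we use; numbered references are to its arXiv version. The games with immediate selections are due to Immorlica, Kleinberg and Mahdian \cite{IKM} for random tie-breaking, and to Karlin and Lei \cite{KL} for ranked tie-breaking. Our recursion is a deferred counterpart of the one in \cite{KL}, and its sorting step also appears in sequential stochastic assignment \cite{DLR}. Competition for awards drawn from known distributions is studied in \cite{EFK2} and, for two agents with recall, by Gensbittel, Pizarro and Renault \cite{GPR}. There an agent's payoff is the value of her award.

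\paragraph{Multiple Selections.}
The numbers $q_i$ are also the limiting thresholds of a single decision maker who has several chances to pick the best award \cite{GM,MA}. Finite-$n$ corrections for a fixed number of chances are given in \cite{GS}.

\paragraph{Fronts and Boundary Crossing.}
Our thresholds behave like a Fisher--KPP front, and the factor $k^{-3/(2e)}$ is a correction of Bramson's type \cite{Bra}. The same constants appear for a Poisson branching random walk \cite{AF}, and Brunet and Derrida \cite{BD} solve a closely related lattice equation. We use none of these results, but we borrow two classical techniques: the single-crossing argument of Kolmogorov, Petrovskii and Piskunov \cite{KPP}, and Abel--Gontcharoff expansions for Poisson boundary crossing (see \cite{PL}).

\subsection{Paper's Structure}
Section~\ref{sec:model} gives the model and two basic lemmas. Section~\ref{sec:random} treats random tie-breaking. Section~\ref{sec:ranked} treats ranked tie-breaking and general priority rules. Open questions are in Section~\ref{sec:future}, and two longer proofs are in the appendix.

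\section{Model}\label{sec:model}

There are $k\ge2$ agents and $n\ge k$ awards $y_1\ge\dots\ge y_n\ge0$, where equal values are ordered by index. The awards arrive in uniformly random order, one per step, and the agents see their relative ranks. At each step, every \emph{active} agent (one without an award) passes or selects an \emph{available} award (one that has arrived and is unassigned). After step $n$ nothing arrives and passing is not allowed. A \emph{tie-breaking rule} gives each selected award to one of the agents who selected it, without knowledge of future arrivals. As in \cite{EFK}, a history records the arrivals and the assignments, but not unsuccessful selections.

The \emph{leader} is the best award that has arrived so far, whether available or not. A \emph{record} is an award that is the leader on arrival. The leader at step $t\le n$ is $y_1$ with probability $t/n$, independently of the history. The first record after step $t$ arrives after step $s$ with probability $t/s$. Its arrival step is therefore distributed as $\lceil t/U\rceil$, where $U$ is uniform on $(0,1)$ and a value above $n$ means that there is no further record.

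An agent \emph{wins} if her award is the best allocated one. The welfare $\SW$ is the sum of the allocated awards, and $\OPT=y_1+\dots+y_k$.

\paragraph{Priority rules.}
A \emph{priority rule} draws an order of the agents at each step, and gives each selected award to its first selector in that order. The distribution of the order may depend on the history, but not on the current selections.

\begin{observation}\label{obs:pass}
Under a priority rule, replacing a selection by a pass changes the assignments of the step only in those outcomes in which the selection would have succeeded.
\end{observation}

\paragraph{Equilibrium notions.}
In \cite{EFK}, agents compare their probabilities of finishing first, second, and so on, lexicographically. \emph{SPE} refers to these preferences. An \emph{equilibrium} is a profile of possibly randomized strategies in which, at every history, every agent maximizes her probability of winning. Every SPE is an equilibrium. A profile is \emph{non-wasteful} if, whenever $\ell$ agents are active, every selected award has fewer than $\ell$ available awards above it.

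\begin{lemma}\label{lem:basic}
Consider an equilibrium under a priority rule, and a history at step $t$ with $\ell\ge1$ active agents. Almost surely:
(a) an agent who is already inactive wins if and only if she holds $y_1$;
(b) if $\ell\ge2$ and $t<n$, some agent is still active after the step.
\end{lemma}

\begin{proof}
We use backward induction on $t$. A lone agent can win whenever no other agent holds $y_1$, by waiting until step $n$. This gives (a) for $\ell=1$, so let $\ell\ge2$.

Let $t\ge n$. If $y_1$ is available, it is selected almost surely. Otherwise, take a positive-probability outcome in which nobody selects it, and an agent who does not surely win after this outcome. Replacing her action by $y_1$ never hurts her, and it helps in this outcome. So $y_1$ is allocated, and (a) follows.

Let $t<n$, and suppose that some outcomes of positive probability serve all $\ell$ agents. Let $a$ be the lowest award assigned in any of them, say to agent $i$. Then $a$ is not the leader. Agent $i$ never wins by receiving $a$: either everyone is served and someone gets a better award, or someone stays active and (a) applies at step $t+1$. If she passes instead, then with positive probability she is left alone and can still win. By Observation~\ref{obs:pass} this deviation is profitable. Hence (b) holds, and (a) follows by induction.
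\end{proof}

\begin{lemma}\label{lem:pass}
Consider an equilibrium under a priority rule, at a step $t<n$ with at least two active agents. Suppose that an agent who passes can guarantee a winning probability of at least $g$, whatever the outcome of the step. If $g>0$, nobody selects a non-leader. If $g>t/n$, nobody selects at all.
\end{lemma}

\begin{proof}
If an award is selected with positive probability, some agent receives it with positive probability. By Lemma~\ref{lem:basic}, she then wins with probability $t/n$ if it is the leader, and $0$ otherwise. By Observation~\ref{obs:pass}, she would gain by passing.
\end{proof}

In a non-wasteful equilibrium, a lone agent also selects only the leader before step $n$. Indeed, she may select only the best available award. If this is not the leader it surely loses, whereas waiting may win.

\section{Random Tie-Breaking}\label{sec:random}

Let $\sigma$ be the following profile, where $\ell$ is the number of active agents.
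\begin{itemize}
\item If $t\ge n$, select the best available award.
\item If $n/\ell<t<n$ and the leader is available, select it.
\item Otherwise, pass.
\end{itemize}
For odd $n$ this is the SPE of \cite[Theorem 3.1]{EFK}. For even $n$ the two differ only when $\ell=2$ and $t=n/2$.

We recall the guarantee of this strategy under random tie-breaking \cite[Lemma 3.1]{EFK}. An agent who is one of at most $\ell$ active agents can secure a winning probability of
\begin{equation}\label{eq:share}
\frac1\ell\ \text{ if the leader is available,}\qquad\text{and}\qquad\frac{n-t}{n\ell}\ \text{ after step $t\le n$ in any case.}
\end{equation}
The second bound follows from the first by waiting for a record. The first follows by induction on $\ell$ and backward induction on $t$. For $t\le n/\ell$, passing secures $\min\{\frac1\ell,\frac{n-t}{n(\ell-1)}\}=\frac1\ell$. For $t>n/\ell$, selecting secures $\frac1\ell\cdot\frac tn+\frac{\ell-1}\ell\cdot\frac{n-t}{n(\ell-1)}=\frac1\ell$. These guarantees add up to all the winning probability that the active agents can have, so $\sigma$ is an equilibrium for every $n$. It is pure and non-wasteful.

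\begin{theorem}\label{thm:random}
Under random tie-breaking, for all $n\ge k\ge2$, every non-wasteful equilibrium satisfies $\E[\SW]\ge(1-c/k)\OPT$.
\end{theorem}

We derive the theorem from a lemma that we will also use for other rules. Its proof adapts the counting and swapping arguments of \cite[Theorem 3.2]{EFK}. Let
\[
\psi(a)=e^{-a}+\int_a^\infty\frac{e^{-s}}s\,ds ,
\]
so that $\psi$ is decreasing and $\psi(1)=c$.

\begin{lemma}\label{lem:welfare}
Let $1\le t_0\le n$ and $0\le r<n$. Suppose that a non-wasteful profile almost surely allocates nothing before step $t_0$, and only leaders before step $n-r$. Then
\[
\E[\SW]\ge\Bigl(1-\frac{\psi(kt_0/n)}k-\frac rn\Bigr)\OPT .
\]
\end{lemma}

\begin{proof}
Call an award a \emph{candidate} if it is the leader at some step $t\ge t_0$. Thus $y_j$ is a candidate if and only if $y_1,\dots,y_{j-1}$ all arrive after $y_j$ and after step $t_0$. For $0\le j\le k$, let $B_j$ be the number of candidates among $y_{j+1},\dots,y_n$, and put
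\[
g_j=\bigl(\min\{B_j,k\}-k+j\bigr)^+ .
\]
Let $L_j$ be the number of top $j$ awards that arrive after step $n-r$.

We first show that at most $g_j+L_j$ of the top $j$ awards remain unallocated. When $\ell$ agents are active, let $\Phi$ consist of the allocated awards and the $\ell$ best available ones (all of them, if there are fewer). Non-wasteful selections do not change $\Phi$, arrivals only improve it, and at the end it is the allocated set. Just before the selections of step $n-r$, at most $\min\{B_j,k\}$ allocated awards lie outside the top $j$. So $\Phi$ then contains at least $\min\{j-L_j,\;k-\min\{B_j,k\}\}$ of the top $j$ awards, as required.

Next we show that $\E[g_j]\le\frac jk\E[B_k]$. We have $g_0=0$, and $g_j-g_{j-1}$ is the indicator of the event
\[
\mathcal E_j=\{B_j\ge k\}\cup\{B_j\ge k-j+1\text{ and $y_j$ is not a candidate}\}.
\]
Take $1\le j<k$ and an arrival order in $\mathcal E_j\setminus\mathcal E_{j+1}$. Since $B_{j+1}\ge B_j-1\ge k-j$, the award $y_{j+1}$ is a candidate and $B_{j+1}<k$. Swap the positions of $y_j$ and $y_{j+1}$. Now $y_j$ is a candidate, $y_{j+1}$ is not, and $B_{j+1}$ is unchanged. Hence $k-j\le B_j=B_{j+1}<k$, and the new order lies in $\mathcal E_{j+1}\setminus\mathcal E_j$. The swap is injective, so $\Pr[\mathcal E_j]$ is nondecreasing in $j$. Therefore $\E[g_j]\le\frac jk\E[g_k]\le\frac jk\E[B_k]$.

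Let $X$ be the first step at which a top $k$ award arrives. Then $\Pr[X>t]\le e^{-kt/n}$, and the event $X>t$ is independent of the relative order of the first $t$ awards. Hence
\[
\E[B_k]=\Pr[X>t_0]+\sum_{t=t_0+1}^n\frac{\Pr[X>t]}t\le\psi(kt_0/n).
\]
Since $\E[L_j]=jr/n$, the expected number of allocated top $j$ awards is at least $j\,(1-\psi(kt_0/n)/k-r/n)$. Multiply this by $y_j-y_{j+1}$ for $j<k$ and by $y_k$ for $j=k$, and sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By \eqref{eq:share}, Lemma~\ref{lem:pass} applies with $g>0$ at every step $t<n$. So only leaders are allocated before step $n$. If all $k$ agents are active and $t<n/k$, it applies with $g=1/k>t/n$. So nothing is allocated before step $\lceil n/k\rceil$. Apply Lemma~\ref{lem:welfare} with $t_0=\lceil n/k\rceil$ and $r=0$.
\end{proof}

We next show that neither a different pure equilibrium nor a different rule can do better. The set of awards allocated by $\sigma$ depends only on the arrival order.

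\begin{theorem}\label{thm:best}
On every instance and every arrival order, every pure equilibrium of every tie-breaking rule has welfare at most that of $\sigma$. On the instance $y_1=\dots=y_k=1$, $y_{k+1}=\dots=y_n=0$, the profile $\sigma$ satisfies
\[
\lim_{k\to\infty}\lim_{n\to\infty}\bigl(k-\E[\SW]\bigr)=c .
\]
\end{theorem}

\begin{proof}
In a pure equilibrium, an available leader is selected whenever $n/\ell<t<n$. Otherwise, an active agent whose winning probability is at most $1/\ell$ could select it alone and obtain at least $t/n$.

Run $\sigma$ and the given equilibrium on the same arrival order. In each run let $\varphi$ be the number of active agents, minus $\frac12$ if the leader is available. We claim that before step $n$, the value of $\varphi$ in the equilibrium never exceeds its value under $\sigma$. A record applies the monotone map $\varphi\mapsto\lceil\varphi\rceil-\frac12$ to both runs, and selections never increase $\varphi$. A selection under $\sigma$ lowers $\varphi$ from $\ell-\frac12$ to $\ell-1$. If the equilibrium was also at $\ell-\frac12$, it allocates the leader too, and otherwise it was already at most $\ell-1$. This proves the claim. In particular, after each step $t<n$ the equilibrium has allocated at least as many awards as $\sigma$.

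Let $a_j$ be the number of awards that $\sigma$ allocates before the first top $j$ award arrives. Afterwards $\sigma$ allocates only leaders and, from step $n$ on, best available awards. So it allocates exactly $\min\{j,k-a_j\}$ of the top $j$ awards, and the equilibrium allocates at most this many. Summing over $j$ with weights $y_j-y_{j+1}$, where $y_{n+1}=0$, gives the first statement.

For the second, let $t_\ell$ be the step at which $\sigma$ allocates an award with $\ell\ge2$ agents active. As long as it is below $n$, it is the later of $\lfloor n/\ell\rfloor+1$ and the first record after $t_{\ell+1}$. So $t_\ell/n$ converges in distribution to $\min\{x_\ell,1\}$, where
\[
x_k=1/k,\qquad x_\ell=\max\{1/\ell,\;x_{\ell+1}/U_\ell\},
\]
and the $U_\ell$ are independent and uniform. Given the history, the leader at step $t$ has value $0$ with probability $\binom{n-t}k/\binom nk$. Hence $k-\E[\SW]\to\sum_{\ell=2}^k\E[((1-x_\ell)^+)^k]$.

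For fixed $j$ and $k\to\infty$, the variable $kx_{k-j}$ converges in distribution to $e^{S_j}$, where $S_j$ is a sum of $j$ independent standard exponentials. By Fatou's lemma, the lower limit of the sum is at least
\[
\sum_{j\ge0}\E\bigl[\exp(-e^{S_j})\bigr]=\frac1e+\int_0^\infty\exp(-e^z)\,dz=c .
\]
Theorem~\ref{thm:random} gives the matching upper bound.
\end{proof}

\section{Ranked Tie-Breaking}\label{sec:ranked}

In this section, the \emph{rank} of an active agent is her position among the active agents, with rank $1$ first. The following proposition, proved in Appendix~\ref{app:exist}, shows that our statements about equilibria are not vacuous for lexicographic preferences.

\begin{proposition}\label{prop:exist}
Under ranked tie-breaking, a pure non-wasteful SPE exists for all $n\ge k$.
\end{proposition}

\subsection{General Observations}

We define vectors $V^\ell(x),W^\ell(x)\in\mathbb R^\ell$ for $x\in(0,1]$. They will be the limiting winning probabilities of $\ell$ active agents at step $xn$, when the leader is available and taken, respectively. Start with $V^1\equiv1$ and $T_1=1$. Given $V^\ell$, let
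\begin{equation}\label{eq:W}
W^\ell(x)=x\int_x^1\frac{V^\ell(s)}{s^2}\,ds=\E\bigl[V^\ell(x/U)\bigr],
\end{equation}
where $V^\ell$ is taken to be $0$ beyond $1$. Let $T_{\ell+1}$ be the solution of $W^\ell_\ell(x)=x$, and let
\begin{equation}\label{eq:V}
V^{\ell+1}(x)=\mathrm{sort}\bigl(W^\ell_1(x'),\dots,W^\ell_\ell(x'),x'\bigr),\qquad x'=\max\{x,T_{\ell+1}\},
\end{equation}
where the sorting is in decreasing order. The solution $T_{\ell+1}$ exists and is unique, since $W^\ell_\ell(x)/x$ decreases strictly from $\infty$ to $0$. All these functions extend continuously to $[0,1]$. We put $p_{i,k}=V^k_i(0)$.

By induction, both vectors are sorted, and their coordinates sum to $1$ and $1-x$, respectively. Their last coordinates $v_\ell=V^\ell_\ell$ and $w_\ell=W^\ell_\ell$ are nonincreasing functions of $x$, and
\begin{equation}\label{eq:low}
v_{\ell+1}(x)=w_\ell(\max\{x,T_{\ell+1}\})=\max_{x\le s\le1}\min\{s,w_\ell(s)\}.
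\end{equation}
In particular $p_{k,k}=p_{k-1,k}=T_k\le1/k$. Also $w_\ell(x)\le(1-x)T_\ell$, so $T_{\ell+1}<T_\ell$.

Put $\theta_k=\ln(1/T_k)$ and $b_m=\theta_{m+1}$. Let $\nu_0=1$, and let $\nu_m$ be the volume of the set $\{0<z_1<\dots<z_m: z_j\le b_j\text{ for all }j\}$. The next lemma is proved in Appendix~\ref{app:T}.

\begin{lemma}\label{lem:T}
The thresholds have the following properties.
\begin{enumerate}
\item[(a)] $T_{m+2}=T_{m+1}/(1+\nu_m)$ for $m\ge0$, and $\nu_m=\sum_{j=0}^{m-1}(-1)^{m-1-j}\,\nu_j\,b_{j+1}^{m-j}/(m-j)!$ for $m\ge1$.
\item[(b)] The increments $\theta_{k+1}-\theta_k$ are nonincreasing and lie in $[1/e,\ln2]$.
\item[(c)] $\theta_k<k/e+\ln k-c$ for every $k\ge2$.
\item[(d)] $T_k\sim C\,k^{-3/(2e)}e^{-k/e}$ for a constant $C>0$.
\end{enumerate}
\end{lemma}

These thresholds limit early selections under every priority rule.

\begin{lemma}\label{lem:early}
Fix $k$ and $\varepsilon>0$. For all sufficiently large $n$, the following holds in every equilibrium of every priority rule. At a step $t\le n-k$ with $\ell\ge2$ active agents, nobody selects a non-leader, and nobody selects at all if $t/n\le T_\ell-\varepsilon$.
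\end{lemma}

\begin{proof}
For $t\le n$ define
\[
\bar v_1(t)=1,\qquad\bar w_\ell(t)=\E\bigl[\bar v_\ell(\lceil t/U\rceil)\bigr],\qquad\bar v_{\ell+1}(t)=\max_{t\le s\le n}\min\{s/n,\bar w_\ell(s)\},
\]
with $\bar v_\ell=0$ beyond $n$. By induction, these functions are nonincreasing, and $\bar w_\ell(t)>0$ for $t\le n-\ell$. By \eqref{eq:W}, \eqref{eq:low} and uniform continuity, $\bar v_\ell(t)-v_\ell(t/n)$ and $\bar w_\ell(t)-w_\ell(t/n)$ tend to $0$ uniformly in $t$.

We claim that an agent who is one of at most $\ell$ active agents can obtain $y_1$ with probability at least $\bar v_\ell(t)$ if the leader is available at step $t$, and at least $\bar w_\ell(t)$ after step $t$ in any case. The second bound follows from the first by waiting for a record. The first is clear for $\ell=1$. For $\ell+1$ agents, she passes until the maximizing step $s$ and then selects the leader. Either she receives it and has $s/n$, or another agent receives the leader at a step $t'\le s$ and she secures $\bar w_\ell(t')\ge\bar w_\ell(s)$.

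So Lemma~\ref{lem:pass} applies with $g=\bar w_\ell(t)>0$. If the leader is available, it also applies with $g=\min\{\bar v_\ell(t+1),\bar w_{\ell-1}(t)\}=\bar v_\ell(t+1)$. When $t/n\le T_\ell-\varepsilon$, this value is $T_\ell+o(1)>t/n$.
\end{proof}

\subsection{The $k$-Agent Game}

\begin{theorem}\label{thm:ranked}
Fix $k$ and $\varepsilon>0$. For all sufficiently large $n$, in every equilibrium under ranked tie-breaking, agent $i$ wins with probability within $\varepsilon$ of $p_{i,k}$. Moreover, at every step $t\le n-k$ with $\ell\ge2$ active agents:
\begin{itemize}
\item Only the leader can be selected, and it is not selected if $t/n\le T_\ell-\varepsilon$.
\item If $t/n\ge T_\ell+\varepsilon$ and the leader is available, it is allocated almost surely.
\item If the agent of rank $m$ receives it with positive probability, then $|V^\ell_m(t/n)-t/n|\le\varepsilon$.
\end{itemize}
\end{theorem}

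\begin{proof}
The first item is Lemma~\ref{lem:early}. We prove by induction on $\ell$ that the winning probabilities of $\ell$ active agents are
\begin{itemize}
\item[(i)] $V^\ell(t/n)+o(1)$ at step $t\le n$, if the leader is available, and
\item[(ii)] $W^\ell(t/n)+o(1)$ after step $t\le n$, if the leader is taken.
\end{itemize}
The errors are uniform over equilibria and histories.

Both statements are clear for $\ell=1$. They also hold for $t>n-k$: the leader is then $y_1$ with probability at least $1-k/n$, and the agent of rank $1$ can take it if it is available. Moreover, (i) implies (ii). Indeed, nobody selects until the next record or step $n-k+1$, and the event that $y_1$ arrives in the last $k$ steps has probability $k/n$. So (ii) follows from (i) and \eqref{eq:W}.

It remains to prove (i) for $\ell\ge2$ and $t\le n-k$. Write $x=t/n$ and $W=W^{\ell-1}$. If the agent of rank $m$ receives the leader, then by induction the winning probabilities are
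\begin{equation}\label{eq:insert}
\bigl(W_1(x),\dots,W_{m-1}(x),\;x,\;W_m(x),\dots,W_{\ell-1}(x)\bigr)+o(1).
\end{equation}
Let $\varepsilon_n\to0$ so slowly that it exceeds the error in \eqref{eq:insert} and that Lemma~\ref{lem:early} holds with $\varepsilon_n$.

\emph{When the leader is taken.} We show by backward induction on $t$ that for $x\ge T_\ell+\varepsilon_n$, one of the first $\ell-1$ agents selects the leader almost surely. Suppose that they all pass with positive probability. If agent $\ell$ passes too, her winning probability is less than $x$. For $t<n-k$ this follows from the induction hypothesis, \eqref{eq:insert} and $W_{\ell-1}(x+1/n)\le T_\ell$. For $t=n-k$ her winning probability is at most $k/n$. So agent $\ell$ selects with probability $1$. But then, conditioned on the higher agents passing, agent $\ell-1$ gets less than $x$ by passing and gets $x$ by selecting. This is a contradiction, and it proves the second item. Together with Lemma~\ref{lem:early}, it shows that from step $t$ on, the leader is first allocated at step $(\max\{x,T_\ell\}+o(1))n$.

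\emph{Who takes it.} Suppose that agent $m$ receives the leader with positive probability at a step $t\le n-k$, and again write $x=t/n$. Then $x\ge T_\ell-\varepsilon_n$.

If $m\ge2$, then $W_{m-1}(x)\ge x-o(1)$. For $x<T_\ell+\varepsilon_n$ this holds because $W_{m-1}(x)\ge W_{\ell-1}(x)\ge T_\ell-o(1)$. For larger $x$, condition on the agents above $m-1$ passing. Agent $m-1$ could get $x$ by selecting. Yet she passes with positive probability, and then a lower agent surely takes the leader, which leaves her $W_{m-1}(x)+o(1)$.

If $m<\ell$, then $W_m(x)\le x+o(1)$. This is trivial for $t=n-k$. For smaller $t$, condition on the agents above $m$ passing. Agent $m$ could pass and then select the leader at step $t+1$, if it is available. By \eqref{eq:insert}, this gives her at least $\min\{x+1/n,\;W_m(x)-o(1)\}$, which cannot exceed her equilibrium value $x$.

Thus the vector in \eqref{eq:insert} is sorted up to $o(1)$, and by \eqref{eq:V} it equals $V^\ell(x)+o(1)$. This gives the third item. It also gives (i), since $V^\ell$ is continuous and is constant on $[0,T_\ell]$.
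\end{proof}

\begin{example}\label{ex:three}
We have $T_2=1/2$, and $w_2(x)=\frac12-x\ln2$ for $x\le\frac12$. Hence
\[
p_{2,3}=p_{3,3}=T_3=\frac1{2+2\ln2}\approx0.295,\qquad p_{1,3}=\frac{\ln2}{1+\ln2}\approx0.409 .
\]
These values differ from \cite[Theorem 4.1]{EFK}. Equation (6) there counts every record after step $n/2$, although agent~1 leaves at the first one. Replacing its weight $2\tau/(ns)$ by the first-record probability $\tau/(s(s-1))$ gives the values above. For four agents, the recursion gives about $(0.388,0.245,0.184,0.184)$.
\end{example}

\subsection{Social Welfare}

\begin{theorem}\label{thm:welfare}
There is an absolute constant $K$ such that the following holds for every $k\ge2$ and all $n\ge n_0(k)$.
\begin{enumerate}
\item[(a)] Under every priority rule, every non-wasteful equilibrium satisfies
\[
\E[\SW]\ge\max\Bigl\{1-\frac1e,\;1-\frac{\theta_k-\ln k+1}k\Bigr\}\,\OPT .
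\]
\item[(b)] Under ranked tie-breaking, on the instance with $k$ awards of value $1$ and all others $0$, every equilibrium satisfies
\[
\E[\SW]\le\Bigl(1-\frac{\theta_k-\ln k-K}k\Bigr)\OPT .
\]
\end{enumerate}
Here $\theta_k-\ln k=\frac ke-\bigl(1-\frac3{2e}\bigr)\ln k+O(1)$.
\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{lem:T}(d).

(a) By Lemma~\ref{lem:early}, we may apply Lemma~\ref{lem:welfare} with $r=k-1$ and $t_0=(T_k-o(1))n$. The welfare ratio is therefore at least $1-\psi(kT_k)/k-o(1)$, uniformly over rules, equilibria and instances. The function $\psi(a)+\ln a$ has derivative $(1-(1+a)e^{-a})/a\ge0$, and $kT_k\le1$. Hence
\[
\psi(kT_k)\le c+\theta_k-\ln k .
\]
The right side is strictly less than $\theta_k-\ln k+1$, and strictly less than $k/e$ by Lemma~\ref{lem:T}(c).

(b) By Theorem~\ref{thm:ranked}, the allocation steps divided by $n$ converge in distribution, as long as they stay below $1$, to the chain
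\[
x_k=T_k,\qquad x_\ell=\max\{T_\ell,\;x_{\ell+1}/U_\ell\}\quad(\ell=k-1,\dots,2).
\]
Let $J$ be the first $j$ with $x_{k-j}\ge1/k$. Then $J\le k-2$, because $x_2\ge1/2$. The expected number of awards allocated by step $n/k$ is at least $\E[J]-o(1)$.

Put $s_j=\ln(x_{k-j}/T_k)$. Then $s_0=0$ and $s_j=\max\{\theta_k-\theta_{k-j},\;s_{j-1}+\xi_j\}$, where the $\xi_j$ are independent standard exponentials. Let $S_j=\xi_1+\dots+\xi_j$. By Lemma~\ref{lem:T}(b),
\[
s_j\le S_j+M,\qquad\text{where }M=\sup_{i\ge0}\,(i\ln2-S_i).
\]
Since $\ln2<1$, the variable $M$ is the maximum of a random walk with negative drift and finite variance, so $\E[M]<\infty$. Since $s_J\ge\theta_k-\ln k$, Wald's identity gives
\[
\E[J]=\E[S_J]\ge\theta_k-\ln k-\E[M].
\]
In expectation, at most one award of value $1$ arrives by step $n/k$. So (b) holds with $K=\E[M]+2$.
\end{proof}

\subsection{Immediate vs.\ Non-Immediate Selection Models}

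Let $q_i$ be the limit, as $n\to\infty$, of the probability that agent $i$ receives $y_1$ in the ranked game with immediate selections \cite{KL}. For example, $q_1=e^{-1}$ and $q_2=e^{-3/2}$. We use the convergence theorem \cite[Theorem 4.2]{EFK}, which states that $\lim_{k\to\infty}p_{i,k}=q_i$ for every $i$. We now determine the rate.

\begin{theorem}\label{thm:rate}
For every $i$ there is a constant $c_i>0$ such that, for all $k\ge i$,
\[
c_iT_k\le p_{i,k}-p_{i,k+1}\le p_{i,k}-q_i\le\sum_{j=1}^k(p_{j,k}-q_j)\le2.25\,T_k .
\]
In particular, $p_{i,k}-q_i=\Theta(k^{-3/(2e)}e^{-k/e})$ for every fixed $i$.
\end{theorem}

Put $W^\ell_0=1$ and $W^\ell_{\ell+1}=0$. We use the following consequences of \eqref{eq:V} and \eqref{eq:W}:
\begin{align}
V^{\ell+1}_j(x)&=\mathrm{median}\bigl\{W^\ell_{j-1}(x),\,x,\,W^\ell_j(x)\bigr\}&&\text{for }x\ge T_{\ell+1},\label{eq:med}\\
W^\ell_j(x)&=(1-x/T_\ell)\,p_{j,\ell}+(x/T_\ell)\,W^\ell_j(T_\ell)&&\text{for }x\le T_\ell.\label{eq:lin}
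\end{align}

\begin{lemma}\label{lem:mono}
For $1\le j\le\ell$: (a) $V^\ell_j\ge V^{\ell+1}_j$ everywhere; (b) $W^\ell_j(x)\ge x$ for $x\le e^{-j}$.
\end{lemma}

\begin{proof}
(a) We use induction on $\ell$; the case $\ell=1$ is trivial. By the hypothesis and \eqref{eq:W}, $W^{\ell-1}_j\ge W^\ell_j$ for $j<\ell$. Let $x\ge T_\ell$. For $j<\ell$ the claim follows from \eqref{eq:med}. For $j=\ell$ it follows from
\[
V^\ell_\ell(x)=W^{\ell-1}_{\ell-1}(x)\ge W^\ell_{\ell-1}(x)\ge V^{\ell+1}_\ell(x).
\]
In particular, $W^\ell_j(T_\ell)\le V^{\ell+1}_j(T_\ell)\le p_{j,\ell}$. For $T_{\ell+1}\le x\le T_\ell$, equations \eqref{eq:med} and \eqref{eq:lin} now give $V^{\ell+1}_j(x)\le\max\{x,W^\ell_j(x)\}\le p_{j,\ell}=V^\ell_j(x)$. Below $T_{\ell+1}$ both functions are constant.

(b) We use induction on $j$. We have $V^\ell_j(s)\ge s$ for $s\le e^{1-j}$. For $s\le T_\ell$ this holds because all coordinates are at least $T_\ell$, and for larger $s$ it follows from \eqref{eq:med} and the hypothesis. So for $x\le e^{-j}$ we get $W^\ell_j(x)\ge x\int_{e^{-j}}^{e^{1-j}}ds/s=x$.
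\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:mono}(a), the differences $p_{j,\ell}-p_{j,\ell+1}$ are nonnegative, which gives the two middle inequalities. Their sum over $j\le\ell$ is $p_{\ell+1,\ell+1}=T_{\ell+1}$. Hence, by Lemma~\ref{lem:T}(b),
\[
\sum_{j=1}^k(p_{j,k}-q_j)\le\sum_{\ell>k}T_\ell\le\frac{T_k}{e^{1/e}-1}\le2.25\,T_k .
\]

For the first inequality, fix $i$. For $\ell\ge i$, put $\delta_\ell=p_{i,\ell}-p_{i,\ell+1}$ and $D_\ell=V^\ell_i-V^{\ell+1}_i\ge0$, and let
\[
G_\ell(z)=e^z\bigl(W^\ell_i-W^{\ell+1}_i\bigr)(e^{-z})=\int_0^ze^sD_\ell(e^{-s})\,ds .
\]
Each $G_\ell$ is continuous, nonnegative and nondecreasing. For $\ell>i$ we have $p_{i,\ell}=W^{\ell-1}_i(T_\ell)$ and $p_{i,\ell+1}=W^\ell_i(T_{\ell+1})$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:delta}
\delta_\ell=T_{\ell+1}\,G_{\ell-1}(\theta_\ell).
\end{equation}
Also, by \eqref{eq:med} and Lemma~\ref{lem:mono}(b),
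\begin{equation}\label{eq:G}
G_\ell'(z)=G_{\ell-1}(z)\qquad\text{for }\ell>i\text{ and }i\le z\le\theta_\ell .
\end{equation}

Every $\delta_\ell$ is positive. Indeed, $\delta_i=T_i-T_{i+1}>0$. If $\delta_\ell=D_\ell(T_{\ell+1})$ is positive, then $G_\ell(\theta_{\ell+1})>0$ by continuity of $D_\ell$, and so $\delta_{\ell+1}>0$ by \eqref{eq:delta}.

Choose $N_0>i$ with $a:=\theta_{N_0}>i$. Then $G_{N_0-1}(a)>0$, and \eqref{eq:G} gives $G_\ell(a)>0$ for all $\ell\ge N_0$ by induction. Let $N=N_0+\lceil ea\rceil$. By Lemma~\ref{lem:T}(b), $\theta_{N+m}\ge a+b_m$ for all $m\ge0$. So \eqref{eq:G} gives, for $m\ge1$ and $z\ge0$,
\[
G_{N+m}(a+z)\ge\int_0^{\min\{z,b_m\}}G_{N+m-1}(a+s)\,ds .
\]
Iterating, $G_{N+m}(a+b_m)\ge G_N(a)\,\nu_m$. By Lemma~\ref{lem:T}(a,b), $\nu_m\ge e^{1/e}-1$ and $T_{k+1}\ge T_k/2$. Taking $k=N+m+1$ in \eqref{eq:delta}, we obtain
\[
\delta_k\ge\tfrac12\,(e^{1/e}-1)\,G_N(a)\,T_k\qquad\text{for all }k>N .
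\]
The finitely many remaining $\delta_k$ are positive, so a suitable $c_i$ exists.
\end{proof}

\section{Discussion and Future Directions}\label{sec:future}

The tie-breaking rule has a large effect on the cost of competition in this game. On the worst instance, a uniform lottery loses less than $0.59$ of the top $k$ awards in expectation. A fixed ranking loses about $k/e$ of them when $n$ is large, and no priority rule is asymptotically worse. Several questions remain.
\begin{itemize}
\item Our results for ranked and general priority rules take $n$ large given $k$. Does the $1-1/e$ guarantee hold for all $n\ge k$?
\item Theorem~\ref{thm:best} compares the lottery with pure equilibria. Can a mixed equilibrium of another rule have higher welfare?
\item How does the guarantee of a weighted lottery depend on its weights?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:T}}\label{app:T}

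Write $d_m=b_m-b_{m-1}$, so that $b_0=0$ and $d_1=\ln2$. Under $\Pr_\lambda$, let $S_1<S_2<\cdots$ be the points of a Poisson process of rate $\lambda$, and let $S_0=0$. Put $\tau=\min\{m\ge0:S_{m+1}>b_{m+1}\}$. The event $\tau=m$ says that $[0,b_{m+1}]$ contains exactly $m$ points and that $S_j\le b_j$ for all $j\le m$. Hence
\begin{equation}\label{eq:tau}
{\Pr}_\lambda[\tau=m]=\lambda^me^{-\lambda b_{m+1}}\nu_m .
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:W}, \eqref{eq:low} and induction on $m$, for $z\ge0$,
\[
v_{m+1}(e^{-z})={\Pr}_1[S_j\le b_j\text{ for all }j\le m,\text{ and }S_m\le z].
\]
Letting $z\to\infty$ gives $e^{-b_m}=\Pr_1[\tau\ge m]$. With \eqref{eq:tau} we get $e^{-b_m}-e^{-b_{m+1}}=e^{-b_{m+1}}\nu_m$, that is,
\begin{equation}\label{eq:d}
e^{d_{m+1}}=1+\nu_m .
\end{equation}
For a polynomial $f$, write $f(0)=f(b_1)-\int_0^{b_1}f'(z_1)\,dz_1$, then $f'(z_1)=f'(b_2)-\int_{z_1}^{b_2}f''(z_2)\,dz_2$, and so on. This gives the Abel--Gontcharoff expansion
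\begin{equation}\label{eq:gont}
f(0)=\sum_{j\ge0}(-1)^j\,\nu_j\,f^{(j)}(b_{j+1}).
\end{equation}
It holds for any increasing positive boundary $b_1,b_2,\dots$ and the corresponding volumes. The choice $f(z)=z^m/m!$ completes (a).

\paragraph{Part (b).}
Let $u_m(z)=e^zv_{m+1}(e^{-z})$ for $z\ge0$, and $u_m(z)=0$ for $z<0$. Then $u_m(z)<1$ for $z<b_m$, and $u_m(z)=e^{z-b_m}$ for $z\ge b_m$. For $m\ge1$ and $z\le b_m$ we have $u_m(z)=\int_{-\infty}^zu_{m-1}$.

Fix a real $s$, and let $F_m(z)=u_m(z)-u_{m+1}(z+s)$. We claim that if $F_m(z)>0$, then $F_m>0$ or $F_m=0$ at every later point. Put $b=b_m$, $b'=b_{m+1}-s$ and $z_*=\min\{b,b'\}$. On $[z_*,\infty)$, the function $F_m$ has the constant sign of $b'-b$. To the left of $z_*$ we have $F_0\le0$, which proves the claim for $m=0$. For $m\ge1$ and $z\le z_*$ we have $F_m(z)=\int_{-\infty}^zF_{m-1}$. If this integral is positive, then by induction $F_{m-1}\ge0$ beyond $z$. So $F_m$ stays positive up to $z_*$, and hence forever. This proves the claim.

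The argument also shows that $F_m\le0$ everywhere when $b=b'$, that is, when $s=d_{m+1}$. Therefore
\[
\int_{-\infty}^{b_m}u_m\le\int_{-\infty}^{b_{m+1}}u_{m+1}.
\]
Since $\int_{-\infty}^{b_{m+1}}u_m=1$, the left side equals $2-e^{d_{m+1}}$. Likewise the right side equals $2-e^{d_{m+2}}$. So $d_m$ is nonincreasing.

Suppose that $\lim d_m<1/e$. Then $\nu_m\le b_m^m/m!\le(eb_m/m)^m$ decays exponentially, so by \eqref{eq:d} the sequence $b_m$ is bounded. But then $e^{-b_m}\le\Pr_1[S_m\le\sup_jb_j]\to0$, a contradiction. This proves (b).

\paragraph{Part (c).}
For $\delta>0$, the Abel polynomials $A_0=1$ and $A_m(z)=z(z+m\delta)^{m-1}/m!$ satisfy $A_m'(z)=A_{m-1}(z+\delta)$. So \eqref{eq:gont} with $f(z)=A_m(L-z)$ reads
\begin{equation}\label{eq:abel}
A_m(L)=\sum_{j=0}^m\nu_j\,A_{m-j}(L+j\delta-b_{j+1}).
\end{equation}
Apply this identity to the linear boundary $j\delta$, with $L=\delta$. All terms with $j<m$ vanish, so the volume for that boundary is $\delta^m(m+1)^{m-1}/m!$. By (b), our boundary satisfies $b_j\ge jb_m/m$ for $j\le m$, and $\nu_m\le\nu_1=\ln2$ for $m\ge1$. Hence
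\[
\Bigl(\frac{b_m}m\Bigr)^m\le\frac{m!\,\ln2}{(m+1)^{m-1}}\le\sqrt m\,(m+1)\,e^{-m}.
\]
Here we used $m!\le e\sqrt m\,(m/e)^m$, $(1+1/m)^m\ge2$ and $e\ln2<2$.

Let $\Lambda=\ln(\sqrt m\,(m+1))$. Then $\Lambda/m\le0.73$ for all $m\ge1$, with the maximum at $m=2$. Also $e^z\le1+1.48z$ on $[0,0.73]$. So
\begin{equation}\label{eq:upper}
b_m\le\frac me\,e^{\Lambda/m}\le\frac me+0.55\,\Lambda .
\end{equation}
Finally,
\[
\ln(m+1)-0.55\,\Lambda=0.175\ln(m+1)+0.275\ln(1+1/m)>0.24>c-1/e .
\]
For $m=1,2$ the middle expression exceeds $0.3$, and for $m\ge3$ its first term exceeds $0.24$. Taking $m=k-1$ proves (c).

\paragraph{Part (d).}
Let $h_j=b_{j+1}-j/e$. By (b) and \eqref{eq:upper}, this sequence is positive, nondecreasing and concave, and $h_j=O(\log j)$. In particular $d_m\to1/e$, so $\nu_m\to e^{1/e}-1$.

Put $\pi_j=\nu_je^{-eh_j}$. By \eqref{eq:tau}, $\pi_j=\Pr_e[\tau=j]$. Under $\Pr_e$ the walk $S_j-j/e$ is centered, while $b_j-j/e=O(\log j)$. By the law of the iterated logarithm, $\tau$ is finite almost surely. Thus $\sum_j\pi_j=1$.

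Take $\delta=1/e$ and $L=h_m$ in \eqref{eq:abel}, and multiply by $e^{-eh_m}$. With $\phi_r(z)=e^{-ez}A_r(z)$, we get
\begin{equation}\label{eq:renew}
\pi_m=\phi_m(h_m)-\sum_{j<m}\pi_j\,\phi_{m-j}(h_m-h_j).
\end{equation}
For $r\ge1$ and $z\ge0$,
\[
\phi_r(z)=z\cdot\frac{(r/e)^{r-1}}{r!}\cdot e^{-ez}\Bigl(1+\frac{ez}r\Bigr)^{r-1}.
\]
Let $\kappa=e/\sqrt{2\pi}$. Stirling's formula gives $0\le\phi_r(z)\le\kappa zr^{-3/2}$. It also gives $\phi_r(z)=\kappa zr^{-3/2}(1+O(m^{-1}\log^2m))$ when $r\ge m/2$ and $z=O(\log m)$.

By \eqref{eq:renew}, $\pi_m\le\phi_m(h_m)=O(m^{-3/2}\log m)$. So $H=\sum_j\pi_jh_j$ is finite and positive, and $\sum_{j>\sqrt m}\pi_j=O(m^{-1/4}\log m)$. We split the sum in \eqref{eq:renew} into three ranges.
\begin{itemize}
\item For $j\le\sqrt m$, we have $\phi_{m-j}(h_m-h_j)=\kappa m^{-3/2}(h_m-h_j+o(1))$, uniformly in $j$.
\item The terms with $\sqrt m<j\le m/2$ add up to $O(m^{-3/2}\log m)\sum_{j>\sqrt m}\pi_j=o(m^{-3/2})$.
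\item For $m/2<j<m$, concavity gives $h_m-h_j\le(m-j)h_m/m$. These terms add up to
\[
O(m^{-3/2}\log m)\,\frac{h_m}m\sum_{r\le m}r^{-1/2}=o(m^{-3/2}).
\]
\end{itemize}
Using $\sum_j\pi_j=1$, we conclude that
\[
\frac{m^{3/2}\pi_m}\kappa=h_m\sum_{j>\sqrt m}\pi_j+\sum_{j\le\sqrt m}\pi_jh_j+o(1)\longrightarrow H .
\]
Since $T_{m+2}=e^{-m/e}e^{-h_m}=e^{-m/e}(\pi_m/\nu_m)^{1/e}$, part (d) follows. \qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Consider step $t$ with $\ell$ active agents, and let $r=\max\{n-t,0\}$ be the number of future arrivals. Since $n\ge k$, at least $\ell-r$ awards are available. Call an active agent a \emph{contender} if her rank is at most $r$, or if her rank is $r+1$ and the leader is available. We define the profile by backward induction.
\begin{itemize}
\item A non-contender of rank $j$ selects the $(j-r)^{th}$ best available award. This is never the leader.
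\item If the leader is taken, or if $\ell=1$ and $r\ge1$, the contenders pass.
\item If the leader is available and $r=0$, the only contender selects it.
\item In the remaining case, ask the contenders in rank order whether they want the leader, and give it to the first who does. Solve this game of perfect information by backward induction. Its payoffs are the lexicographic payoffs determined by the non-contenders' selections and the continuation already defined. Each contender selects the leader if she would say yes when asked, and passes otherwise.
\end{itemize}
The profile is pure and non-wasteful. From any history with an active agent before step $n$, some agent stays active until step $n$. So $y_1$ is always allocated, and non-contenders never win.

Contenders win with positive probability, by backward induction on $t$. This is clear if $r=0$ or $\ell=1$. Otherwise, if the leader is taken, a record may arrive next, and she is then a contender again. If the leader is available, she could say yes. She would then receive it, or move up one rank and again be a contender if a record arrives next.

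If $\ell>r$, then exactly the $\ell-r$ best available awards are allocated in the step. We only need to check that an available leader is taken when $r\ge1$. If the first $r$ contenders decline, contender $r+1$ says yes, because otherwise she becomes a non-contender. After such a step $r$ agents remain, and in each later step exactly the best available award is allocated.

The game is finite, so it suffices to rule out deviations in a single step.

\emph{Contenders.} A lone contender gets the best award she possibly can, and a contender with $r=0$ wins surely. Any other contender who selects a non-leader receives it and surely loses: either the leader is allocated, or another contender stays active and $y_1$ is allocated later. Switching between the leader and a pass is not profitable either, since the sequential game has the same normal form as the simultaneous choice under ranked tie-breaking.

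\emph{Non-contenders.} Here $\ell>r$. Fix the arrival order, and let $a$ be the award prescribed for the deviator. We show that her place cannot improve. There are three cases.
\begin{enumerate}
\item She passes, or selects an award that goes to a higher agent. Then $a$ is the best available award after the step. If $r=0$, she is alone and takes $a$ next. If $r\ge1$, the next step allocates the two best available awards. These are $a$ and the award that this step would have allocated anyway, and she gets the lower of the two. The final allocated set is unchanged, and her award is at most $a$.
\item She takes the award of a lower agent. That agent is then in the first case, so the final allocated set is unchanged, and the deviator's award is below $a$.
\item She takes an award $a'$ that nobody selected. Then $a'$ is below $a$, and $a$ replaces $a'$ among the available awards. Each later step allocates the best available award, so each later allocation weakly improves, while her own award is worse.
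\end{enumerate}
Hence the profile is an SPE. \qed

\end{document}
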